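# Rescaling Alone Gives Linear Mode Connectivity in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained networks are usually merged by permuting their neurons and then averaging their weights. We show that in wide ReLU networks with at least two hidden layers, the continuous rescaling symmetry is enough, and no neuron has to be permuted. Under explicit nondegeneracy conditions, any finite family of networks can be rescaled so that every weighted average of their parameters approximates the corresponding ensemble. The loss barrier is then small on the whole convex hull. More generally, the averages can be made to approximate any Lipschitz family of functions that agrees with the given networks at the vertices. For a fixed depth and number of networks, the required width is polynomial in the number of samples and the inverse accuracy. The conditions hold with high probability after boundedly many Adam steps in the feature learning regime. The conclusion fails with one hidden layer, and it fails at every depth if rescalings are replaced by permutations.

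## 1. Introduction

Independently trained networks can often be joined by a curved path of low loss (Draxler et al., 2018; Garipov et al., 2018). The straight segment between them usually crosses a barrier. Entezari et al. (2022) conjectured that a permutation of neurons removes this barrier, and experiments on wide networks support the conjecture (Ainsworth et al., 2023). For deep networks, the guarantee of Ferbach et al. (2024) assumes independent neuron weights and a width that grows as a tower of exponentials in the depth.

ReLU networks have a second symmetry. The incoming weights of a neuron can be multiplied by a positive number if its outgoing weights are divided by the same number. Zhao et al. (2025) asked what continuous symmetries of this kind contribute to mode connectivity. They proved that rescaling can make the barrier between two minima arbitrarily large. They left open when linear connectivity holds, and suggested that groups larger than the permutation group could improve model alignment.

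Rescaling seems an unlikely tool for this purpose, because it cannot make unrelated neurons resemble each other. We show that resemblance is unnecessary. A rescaling leaves each network's function unchanged, but it alters the cross terms in their average. With two or more hidden layers, these cross terms can be made to compute an arbitrary correction.

The paper proves the following.

- **Universality.** After rescaling, the convex hull of $n$ nondegenerate networks approximates any prescribed Lipschitz family of functions with the correct values at the vertices (Theorem 4.1).
- **Linear mode connectivity.** In particular, weight averaging can be made to agree with ensembling. On $N$ samples, width polynomial in $N/\varepsilon$ gives barrier $\varepsilon$ (Corollary 5.1).
- **Trained networks.** The hypotheses hold simultaneously for all networks within a bounded feature learning distance of independent Gaussian initializations (Theorem 5.3).
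- **Failure cases.** In the same class of networks, neither one hidden layer nor permutations alone suffice (Propositions 5.4 and 5.5).

## 2. Related Work

**Linear mode connectivity.** Entezari et al. (2022) prove their conjecture for one hidden layer at initialization. Ferbach et al. (2024) treat one hidden layer trained in the mean field regime. For deep Gaussian networks, their widths obey a recursion of the form $m_l\approx\varepsilon^{-m_{l-1}}$. Sharma et al. (2024) distinguish pairwise alignment from a single alignment of many networks. Our result is of the second kind, for a fixed number of networks.

Ito et al. (2026) observe small barriers between wide unpermuted networks after recalibrating the softmax temperature. They explain this under additivity and orthogonality assumptions on the activations. We need neither those assumptions nor recalibration. Connectivity along nonlinear paths is known under width or dropout assumptions (Nguyen, 2019; Kuditipudi et al., 2019).

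**Continuous symmetry in model merging.** Our starting point is Proposition 5.3 of Zhao et al. (2025), where rescaling amplifies a cross term and creates a barrier. We use the same amplification to cancel barriers. Pittorino et al. (2022) remove rescaling by normalization before matching neurons. Jordan et al. (2023) rescale the preactivations of the merged network, which moves it off the segment. Theus et al. (2025) learn alignments of transformers over groups that include continuous symmetries, and obtain low barriers experimentally.

**Expressivity with frozen weights.** Random networks can approximate smaller networks through pruning (Malach et al., 2020) or through tuning their normalization layers (Giannou et al., 2023). We also place a small computation inside a large network. Here the permitted operations preserve each network's function, and one choice must work for all averaging coefficients.

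## 3. Preliminaries

### 3.1 Networks and rescaling

Write $\sigma(z)=\max(z,0)$, and let $|\cdot|$ be the Euclidean norm. For vectors in $\mathbb R^m$ we use the normalized quantities
$$\langle u,v\rangle=\frac1m\sum_j u_jv_j,\qquad \|u\|=\langle u,u\rangle^{1/2},\qquad \|u\|_1=\frac1m\sum_j|u_j|.$$
The vector $1_Su$ equals $u$ on $S$ and is zero elsewhere.

A network $\theta$ with $L$ hidden layers of width $m$ maps $\mathbb R^d$ to $\mathbb R^q$ by
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+\mathbf b_l),\qquad f_\theta(x)=\frac1m\sum_jv_jh_{L,j}+\mathbf b_{L+1}.$$
The rescaling group is $G=\mathbb R_{>0}^{L\times m}$. An element $g=(\lambda_{l,j})$ multiplies the incoming weights and bias of neuron $(l,j)$ by $\lambda_{l,j}$ and divides its outgoing weights by $\lambda_{l,j}$. This action is linear, and $f_{g\theta}=f_\theta$.

Let $D\ge0$ be an integer. A subset $X$ of the unit ball is an **$(N,D)$-set** if it has an $r$-net of at most $Nr^{-D}$ points for every $0<r\le1$. A dataset of $N$ points is an $(N,0)$-set, and the whole ball is a $(3^d,d)$-set.

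Given networks $\theta^1,\dots,\theta^n$, let $\Delta$ be the probability simplex with vertices $\mathbf e_1,\dots,\mathbf e_n$. Put $\Omega=\Delta\times X$, with points $\omega=(t,x)$. A function on $\Omega$ is **$K$-regular** if it is bounded by $K$ and $K$-Lipschitz. For functions with values in $\mathbb R^m$, this refers to $\|\cdot\|$.

### 3.2 Nondegenerate networks

Let $z^a(x)=W_1^ax+\mathbf b_1^a$.

**Definition 3.1.** Let $B\ge2$. The networks are **$(B,\eta)$-nondegenerate** on $X$ if the following hold for all $a\ne b$.

- **(A1) Bounded norms.** Each of $\|W_1^a\|_{\rm op}/\sqrt m$, $\|W_l^a\|_{\rm op}$ for $l\ge2$, $\|\mathbf b_l^a\|$ for $l\le L$, $(\frac1m\sum_j|v_j^a|^2)^{1/2}$ and $|\mathbf b_{L+1}^a|$ is at most $B$.
- **(A2) Few tiny weights.** For $2\le l\le L$ and $s>0$, at most a fraction $Bs+\eta$ of the entries of $W_l^a$ have absolute value below $s/\sqrt m$.
- **(A3) Readouts in all directions.** For every unit vector $u\in\mathbb R^q$, we have $\frac1m\sum_j\sigma(u\cdot v_j^a)\ge1/B$.
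- **(A4) Nonproportional features.** For $x,x'\in X$ and $c\ge0$, we have $\|\sigma(z^a(x))-c\,\sigma(z^a(x'))\|_1\ge|x-x'|/B$.
- **(A5) Some disagreement.** For each $x\in X$, at least $m/B$ indices $j$ have both $z_j^a(x)$ and $-z_j^b(x)$ in $[1/B,B]$.

These conditions are deterministic, and they weaken as $B$ or $\eta$ increases. Condition (A1) is the scaling associated with feature learning (Yang and Hu, 2021; Yang et al., 2023). Only (A5) relates different networks, and it asks them to disagree.

### 3.3 Averages of rescaled networks

Let $g^a=(\lambda^a_{l,j})$, and let $h_l$ be the activations of the network $\sum_at_ag^a\theta^a$. Define
$$h_{l,j}^a=h_{l,j}/\lambda_{l,j}^a,\qquad p_1^a=z^a,\qquad p_{l+1}^a=W_{l+1}^ah_l^a+\mathbf b_{l+1}^a.$$
We call $(h^a,p^a)$ **channel $a$**. The preactivation of neuron $(l,j)$ is $\sum_at_a\lambda^a_{l,j}p^a_{l,j}$, so homogeneity gives
$$h_{l,j}^b=\sigma\Big(\sum_at_a\frac{\lambda_{l,j}^a}{\lambda_{l,j}^b}\,p_{l,j}^a\Big),\qquad f=\sum_at_a\Big(\frac1m\sum_jv_j^ah_{L,j}^a+\mathbf b_{L+1}^a\Big).\tag{1}$$
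A large ratio $\lambda^a/\lambda^b$ therefore copies channel $a$ into channel $b$ with a large gain.

## 4. Universality of Weight Averages

This section states the main theorem and the three steps of its proof. Full proofs are in Appendix A. Throughout, $C$ denotes a constant that depends only on $L,n,D$ and may change between occurrences.

### 4.1 Main theorem

**Theorem 4.1.** Let $L\ge2$ and $n\ge2$. There is a constant $C$ with the following property. Let $X$ be an $(N,D)$-set, let $0<\varepsilon\le1$, and put $P=(BNq/\varepsilon)^C$. Suppose that $m\ge P$ and that $\theta^1,\dots,\theta^n$ are $(B,1/P)$-nondegenerate on $X$.

Then for every $B$-Lipschitz map $H:\Delta\times X\to\mathbb R^q$ with $H(\mathbf e_a,x)=f_{\theta^a}(x)$, there are $g^1,\dots,g^n\in G$ such that
$$\sup_{t\in\Delta,\ x\in X}\Big|f_{\sum_at_ag^a\theta^a}(x)-H(t,x)\Big|\le\varepsilon.$$
All rescaling factors lie in $[1/P,P]$, at most $\varepsilon m$ neurons per layer are rescaled, and $g^1$ can be the identity.

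For $n=2$, a straight segment can thus follow any Lipschitz homotopy between the two functions, after only one endpoint is rescaled. The networks need not have been trained on the same task.

In the rest of this section the networks are $(B,\eta)$-nondegenerate, and $K\ge\max(B,N,q)$.

### 4.2 Signals in the first layer

Fix the factors in all layers below $l$. An **option** is a vector $\lambda\in\mathbb R_{>0}^n$, viewed as a possible choice of the $n$ factors of one neuron in layer $l$. Its **effect** on channel $b$ is the map
$$\phi^\lambda=\sigma\Big(\sum_at_a\frac{\lambda^a}{\lambda^b}p_l^a\Big)-\sigma\Big(\sum_at_ap_l^a\Big):\Omega\to\mathbb R^m.$$
Giving this option to neuron $j$ changes $h^b_{l,j}$ by $\phi_j^\lambda$.

A **signal** from layer $l$ to channel $b$ is a function $\sum_o\langle\alpha^o,\phi^{\lambda_o}\rangle$ with constant vectors $\alpha^o\in\mathbb R^m$. It has **cost** at most $A$ if it has at most $A$ terms and all entries of $\alpha^o$, $\lambda_o$ and $1/\lambda_o$ are at most $A$ in absolute value.

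**Lemma 4.2.** Let $Q:\Omega\to\mathbb R^q$ be $K$-regular. There are at most $K^C$ signals $F_i$ from layer 1 to channel 1, each of cost at most $K^C$, and vectors $y_i$ with $|y_i|\le K^C$, such that
$$\Big|\sum_iy_i\sigma(F_i)-t_2Q\Big|\le1/K\quad\text{on }\Omega.$$

Condition (A4) lets the signals determine $x$. Condition (A5) lets them determine $t$: a neuron on which two networks disagree switches off somewhere between them, and its rescaling factor decides where.

### 4.3 Passing signals through a weight matrix

The coefficients $\alpha^o$ of a signal are not weights of the network. The next lemma shows that a fixed weight matrix can nevertheless deliver the signal to a set of neurons in the following layer.

**Lemma 4.3.** Let $W\in\mathbb R^{m\times m}$ satisfy $\|W\|_{\rm op}\le B$ and (A2), and let $r\le K$. Suppose we are given:

- $K$-regular maps $p,w,\phi^1,\dots,\phi^r:\Omega\to\mathbb R^m$, with $\phi^0=0$;
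- functions $F_i=\sum_{o=1}^r\langle\alpha^{io},\phi^o\rangle$ for $i\le r$, with $|\alpha_j^{io}|\le K$;
- Euclidean vectors $u_k^i$ with $\frac1m\sum_k|u_k^i|^2\le K^2$ and means $\bar u^i=\frac1m\sum_ku_k^i$;
- a vector $v^*\in\mathbb R^m$ with $\|v^*\|\le K$.

If $m,1/\eta\ge K^C$, then there are choices $o(j)\in\{0,\dots,r\}$, disjoint sets $S_1,\dots,S_r\subseteq[m]$ and a number $\Gamma\in[1,K^C]$ with the following properties. Put
$$\hat p=p+W\big(\phi_j^{o(j)}\big)_{j},\qquad J=\{j:o(j)\ne0\},\qquad S=\textstyle\bigcup_iS_i.$$
Then, everywhere on $\Omega$:

1. $\|1_Jw\|\le1/K$;
2. $\Gamma\|1_Sv^*\|^2\le1/K$;
3. $\big|\frac\Gamma m\sum_{k\in S_i}u_k^i\sigma(\hat p_k)-\bar u^i\sigma(F_i)\big|\le1/K$ for every $i$.

The proof chooses options at random, with probabilities slightly correlated with the rows of $W$ indexed by $S$. As in a matched filter, the correlations add up on those rows while the layer as a whole barely changes.

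Applying the lemma repeatedly carries the signals to the last hidden layer, where they are amplified into the output.

**Proposition 4.4.** Let $L\ge2$, let $a\ne b$, and let $Q:\Omega\to\mathbb R^q$ be $K$-regular. If $m,1/\eta\ge K^C$, there are rescalings that change the output of the averaged network by $(t_at_b)^LQ$, up to uniform error $1/K$. Their factors lie in $[K^{-C},K^C]$, and they affect at most $m/K$ neurons per layer.

A Lipschitz function that vanishes at the vertices of $\Delta$ is close to a sum of such terms. This gives Theorem 4.1.

## 5. Linear Mode Connectivity

We now apply Theorem 4.1 to the loss landscape. Proofs are in Appendix B.

### 5.1 Linear mode connectivity up to rescaling

**Corollary 5.1.** Under the hypotheses of Theorem 4.1, with a larger $C$, there are rescalings such that
$$\sup_{t\in\Delta,\ x\in X}\Big|f_{\sum_at_ag^a\theta^a}(x)-\sum_at_af_{\theta^a}(x)\Big|\le\varepsilon.\tag{2}$$
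Let $\mathcal L(\theta)=\mathbb E\,\ell(f_\theta(x),y)$, where the inputs lie in $X$ and $\ell(\cdot,y)$ is convex and 1-Lipschitz. Then
$$\mathcal L\Big(\sum_at_ag^a\theta^a\Big)\le\sum_at_a\mathcal L(\theta^a)+\varepsilon\qquad\text{for all }t\in\Delta.$$

When $X$ is a training set, the exponent $C$ does not depend on the input dimension. When $X$ is the unit ball, the exponent depends on $d$, but the rescalings depend only on the weights. One choice then controls the training loss and the test loss under every input distribution on the ball.

### 5.2 Trained networks

Initialize $n$ networks independently. The entries of $W_1,\mathbf b_1,v_j$ are independent $\mathcal N(0,1)$ variables, the entries of $W_2,\dots,W_L$ are independent $\mathcal N(0,1/m)$ variables, and the other biases are zero.

Call a network **$R$-trained** if its displacement from its initialization is at most $R$ in each of the following senses:

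- Euclidean norm, for each row of $(W_1,\mathbf b_1)$, each $v_j$ and $\mathbf b_{L+1}$;
- Frobenius norm, for each of $W_2,\dots,W_L$;
- the norm $\|\cdot\|$, for each of $\mathbf b_2,\dots,\mathbf b_L$.

The displacement may depend arbitrarily on the data and on all the initializations. Since $R$ can be any constant, the features in every layer may change by an amount of order one.

For example, if $\beta_1^2<\beta_2$, Cauchy–Schwarz bounds each coordinate of an Adam step by the learning rate times $[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. Take learning rates $O(1/m)$ for the hidden matrices, $O(d^{-1/2})$ for $W_1$, and $O(1)$ elsewhere. This is the maximal update scaling in the width. For fixed $q$, any $T$ steps then produce an $O(T)$-trained network.

**Proposition 5.2.** There is $B=B(L,n,q,R)$ such that the following holds for $m\ge Bd$, with probability at least $1-Be^{-m/B}$. Every tuple of $R$-trained networks is $(B,Bm^{-1/3})$-nondegenerate on the unit ball.

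**Theorem 5.3.** Let $L\ge2$. There are $\gamma=\gamma(L,n,D)>0$ and $A=A(L,n,D,q,R)$ such that the following holds for $m\ge Ad$, with probability at least $1-Ae^{-m/A}$. For every tuple of $R$-trained networks and every $(N,D)$-set $X$, there are rescalings satisfying (2) with
$$\varepsilon=ANm^{-\gamma}.$$

### 5.3 Failure cases

Take $d=q=1$ and the single sample $(x,y)=(0,0)$, with loss $f_\theta(0)^2$. Both statements below hold with probability tending to one as $m\to\infty$.

**Proposition 5.4.** Let $L=1$. For an absolute constant $R$, there are two $R$-trained global minima whose segment contains a point of loss at least 1, whatever permutations and rescalings are applied to them.

**Proposition 5.5.** Let $L\ge2$. For some $R=R(L)$, there are two $R$-trained global minima whose segment contains a point of loss at least 1, whatever permutations are applied to them.

Two hidden layers is therefore the exact threshold in Theorem 5.3, and rescaling connects some pairs that no permutation connects. These pairs are constructed by hand, so they do not refute the conjecture of Entezari et al., which concerns SGD solutions.

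## 6. Discussion

For wide nondegenerate ReLU networks with at least two hidden layers, linear mode connectivity holds modulo symmetry, and the continuous part of the symmetry group is enough. This has two consequences for model merging.

- An ensemble can be approximated by a plain weight average of networks that are functionally identical to its members.
- A small barrier after optimizing over rescalings does not show that two networks learned similar features. By Theorem 4.1, the same procedure succeeds for networks trained on unrelated tasks, and it can make their midpoint approximate any prescribed Lipschitz function.

The result has limits. The exponent $C$ grows quickly with $L$ and $n$, and the widths given by the proof are far beyond practical sizes. We verify nondegeneracy for optimizers with bounded coordinate updates. For unclipped SGD, conditions (A3)–(A5) remain hypotheses on the trained weights. The theorem also does not cover readouts in the neural tangent scaling, which violate (A1) for fixed $B$.

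## Appendix A. Proofs in Section 4

A quantity is *polynomial* if it is at most $K^C$. A positive quantity is *polynomially small* if it is at most 1 and its reciprocal is polynomial. No such bound depends on $m$. The set $\Omega$ has a net of polynomial size at every polynomially small scale.

### Proof of Lemma 4.2

By (A1), $z^a$ is $B$-Lipschitz and $\|z^a\|\le2B$. Define
$$\nu_a(x)=\langle\mathbf 1,\sigma(z^a(x))\rangle,\qquad\Psi_a=\sigma(z^a)/\nu_a.$$
Conditions (A1) and (A5) give $B^{-2}\le\nu_a\le2B$. Hence $\Psi_a$ has a polynomial Lipschitz constant, and (A4) gives
$$\|\Psi_a(x)-\Psi_a(x')\|_1\ge|x-x'|/(2B^2).\tag{3}$$

**Step 1: coordinates for the input.** Let $\tau'$ be polynomially small. We construct $u_a:X\to\mathbb R^{2D+1}$ and a polynomially small $\zeta$ such that
$$|x-x'|\ge\tau'\ \Longrightarrow\ |u_a(x)-u_a(x')|\ge\zeta.\tag{4}$$
Each coordinate of $u_a$ will have the form $\langle\alpha,\Psi_a\rangle$, where $\alpha$ has polynomial entries. This is the usual random projection argument (Sauer et al., 1991).

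Take a sufficiently fine polynomial net of $X$. For each pair of net points, let $\alpha$ be the sign vector of the difference of their $\Psi_a$ values. Collect the functions $\langle\alpha,\Psi_a\rangle$ into a map $u^0$. It has polynomial dimension and Lipschitz constant. By (3), it separates any two points at distance at least $\tau'/2$ by at least $\zeta_0=\tau'/(8B^2)$.

Let $u_a=Au^0$, where $A$ is a standard Gaussian matrix with $2D+1$ rows. With probability at least $3/4$, the Frobenius norm of $A$ is polynomial, and $u_a$ is $K_1$-Lipschitz for a polynomial $K_1$. For a fixed pair at distance at least $\tau'/2$,
$$\Pr\big(|u_a(x)-u_a(x')|\le3K_1r\big)\le(3K_1r/\zeta_0)^{2D+1}.$$
An $r$-net has at most $N^2r^{-2D}$ pairs, so the union bound is below $1/2$ for a polynomially small $r\le\min(\tau'/4,1/K_1)$. Passing to nearest net points gives (4) with $\zeta=K_1r$.

**Step 2: a coordinate for the averaging weights.** Let $\tau<1$ be polynomially small and let $\Lambda=B^2/\tau$. For $a\ge2$ and $s\ge0$, put
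$$c_a(s,x)=\frac{\langle\mathbf 1,\ \sigma(sz^1+z^a/\Lambda)-\sigma(sz^1+\Lambda z^a)\rangle}{\nu_a(x)}.$$
The $j$th summand in the numerator is continuous and piecewise linear in $s$. Its slope is $|z_j^1|$ when
$$z_j^1z_j^a<0\quad\text{and}\quad\Lambda^{-1}|z_j^a/z_j^1|<s<\Lambda|z_j^a/z_j^1|,$$
and is zero otherwise. Thus $c_a$ is nondecreasing in $s$. By (A5), its slope on $(\tau,1/\tau)$ is at least $1/(2B^3)$. For $s\le1/\tau$, it is $K_2$-Lipschitz in $x$, where $K_2$ is polynomial and does not depend on $\tau'$.

**Step 3: these coordinates determine $\omega$ approximately.** For $a\ge2$, set
$$T_a=\big\langle\mathbf 1,\ \sigma(t_1z^1+t_az^a/\Lambda)-\sigma(t_1z^1+\Lambda t_az^a)\big\rangle.$$
If $t_a>0$, then $T_a=t_a\nu_a\,c_a(t_1/t_a,x)$. Define
$$Y=(t_a\nu_a,\ t_a\nu_au_a,\ T_a)_{a\ge2},\qquad Z=\sum_{a\ge2}t_a\nu_a,$$
and let $\Pi=Y/Z$ on $\{t_1<1\}$. The map $\Pi$ takes values in dimension $(n-1)(2D+3)$. It is polynomially bounded, because $|T_a|\le2B\Lambda t_a$ and $Z\ge t_a/B^2$.

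We claim that $\tau'$ and then $\rho$ can be chosen polynomially small so that
$$|\Pi(\omega)-\Pi(\omega')|\le\rho\ \Longrightarrow\ |\omega-\omega'|\le CB^3\tau.\tag{5}$$
Choose $a\ge2$ with $t_a\nu_a/Z\ge1/n$ at $\omega$. For small $\rho$, this coordinate is at least $1/(2n)$ at $\omega'$. Dividing by it shows that the quantities
$$u_a(x),\qquad\frac{t_b\nu_b}{t_a\nu_a}\quad(b\ge2),\qquad c_a(t_1/t_a,x)$$
agree at the two points to within $K_3\rho$, where $K_3$ is polynomial and independent of $\rho$. For $K_3\rho<\zeta$, (4) gives $|x-x'|\le\tau'$. For small $\tau'$ and $\rho$, the ratios $t_b/t_a$ with $b\ge2$ then agree to within $\tau$. These ratios are at most $4nB^3$.

Let $\hat s$ and $\hat s'$ be $t_1/t_a$ and $t_1'/t_a'$ clipped to $[\tau,1/\tau]$. If $\hat s>\hat s'$, then $t_1/t_a\ge\hat s$ and $t_1'/t_a'\le\hat s'$. Step 2 gives
$$K_3\rho\ \ge\ c_a(\hat s,x)-c_a(\hat s',x')\ \ge\ \frac{\hat s-\hat s'}{2B^3}-K_2\tau'.$$
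The opposite case is symmetric, so we can ensure $|\hat s-\hat s'|\le\tau$. Finally, $t$ is the normalization of the vector $(t_b/t_a)_b$, and clipping the first entry changes this normalization by at most $CB^3\tau$. This proves (5).

**Step 4: approximation.** Let $\delta$ be polynomially small and put $\tilde Q=t_2Q/(Z+\delta)$. This function has a polynomial bound and Lipschitz constant. Since $t_2\le B^2Z$,
$$|Z\tilde Q-t_2Q|\le KB^2\delta.$$
Choose $\tau$ so that $\tilde Q$ varies by at most $\delta$ over the distance in (5). Then, for a polynomial $K_4$,
$$|\tilde Q(\omega)-\tilde Q(\omega')|\le\delta+K_4|\Pi(\omega)-\Pi(\omega')|.$$
Define the McShane extension coordinatewise by
$$\Phi(y)=\inf_{\omega:\,t_1<1}\big[\tilde Q(\omega)+K_4|y-\Pi(\omega)|\big].$$
Each coordinate of $\Phi$ is $K_4$-Lipschitz, and each coordinate of $\Phi\circ\Pi$ is within $\delta$ of $\tilde Q$.

On a cube of polynomial side containing the range of $\Pi$, the map $\Phi$ is within $\delta$ of a sum $\sum_iy_i\sigma(w_i\cdot y+\beta_i)$ with polynomially many terms and polynomial coefficients. To see this, reflect $\Phi$ to a periodic Lipschitz function and take a Fejér mean of polynomial degree. The dimension is fixed, so the mean has polynomially many terms. Each term is a sinusoid of one linear form, and its piecewise linear interpolant is a sum of ReLUs.

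Multiply by $Z\le2B$. For small enough $\delta$,
$$\Big|\sum_iy_i\sigma(w_i\cdot Y+\beta_iZ)-t_2Q\Big|\le\frac1{2K}.\tag{6}$$
This also holds at $t_1=1$, where every term vanishes.

**Step 5: passing to signals.** Let $\Lambda'$ be large. The option with $\lambda^a=\Lambda'$ and all other factors 1 has an effect $\phi$ on channel 1 with
$$\|\phi/\Lambda'-t_a\sigma(z^a)\|\le4B/\Lambda'.$$
This gives signals that approximate $t_a\nu_a$ and the coordinates of $t_a\nu_au_a$.

Next take the two options with $\lambda^1=1$, $\lambda^a=\Lambda^{\mp1}$ and all other factors $1/\Lambda'$. The difference of their effects, paired with $\mathbf 1$, is within $4B/\Lambda'$ of $T_a$.

For a sufficiently large polynomial $\Lambda'$, we can therefore replace each argument of $\sigma$ in (6) by a signal of polynomial cost, at a total additional error of at most $1/(2K)$. ∎

### Proof of Lemma 4.3

We choose polynomially small numbers $\delta,\pi,\beta,\kappa$ in this order, with $2r\pi\le1$ and $2r\kappa\le1/2$. We then require $\eta\le\beta$ and take $m$ large, in particular $m\ge1/\kappa$. Set
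$$\mu=\pi\beta^2,\qquad M=\mu/\sqrt\kappa,\qquad\Gamma=1/(\kappa M).$$
The number $\mu$ does not depend on $\kappa$, and $\Gamma\ge1$.

**Step 1: the random construction.** Give each row $k$ an independent label $\xi_k\in\mathbb R^r$. It equals each of the $2r$ signed coordinate vectors with probability $\kappa$, and is zero otherwise. Let $S_i$ be the set of rows labelled by the $i$th positive coordinate vector.

Put $U_{kj}=1/(mW_{kj})$ if $|W_{kj}|\ge\beta/\sqrt m$, and $U_{kj}=0$ otherwise. Then $|U_{kj}|\le1/(\beta\sqrt m)$. Let $\rho_k$ be the fraction of zeros in row $k$ of $U$. By (A2), the average of the $\rho_k$ is at most $2K\beta$. Define
$$g_j^o=\frac{\beta^2}{\sqrt\kappa}\sum_kU_{kj}\sum_i\xi_{k,i}\alpha_j^{io}.$$
The summands indexed by $k$ are independent, centered and at most $K\beta$ in absolute value. Moreover, $\mathbb E(g_j^o)^2\le2rK^2\beta^2$.

Conditionally on the labels, choose the $o(j)$ independently with
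$$\Pr(o(j)=o\mid\xi)=\pi(1+\sin g_j^o)\qquad(1\le o\le r),$$
and let $o(j)=0$ otherwise.

For fixed $\omega$, we have $\mathbb E\|1_Jw(\omega)\|^2\le2r\pi K^2$. The map $1_Jw$ is $K$-Lipschitz. Markov's inequality on a $1/(2K^2)$-net therefore gives conclusion 1 with probability at least $0.99$, once $\pi$ is small enough.

By Markov's inequality again, the following four bounds hold together with probability at least $0.96$:
$$\frac{|S|}m\le100K\kappa,\quad\frac1m\sum_{k\in S}\rho_k\le200K^2\kappa\beta,\quad\sum_o\|g^o\|^2\le200K^4\beta^2,\quad\frac1m\sum_i\sum_{k\in S_i}|u_k^i|^2\le100K^3\kappa.\tag{7}$$

**Step 2: splitting the error.** Let $E_k=\hat p_k-MF_i$ for $k\in S_i$, and let $E_k=0$ outside $S$. We will show that
$$\sup_\omega\|E(\omega)\|\le\delta\mu.\tag{8}$$
Write
$$\bar p_k=\mathbb E[\hat p_k\mid\xi]=p_k+\pi\sum_{j,o}W_{kj}\phi_j^o(1+\sin g_j^o).$$
Let $\bar p_k^{\,0}$ be the same expression with $\xi_k$ replaced by zero. Then $E=E'+E''$, where both terms vanish outside $S$ and, for $k\in S_i$,
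$$E_k'=\bar p_k-\bar p_k^{\,0}-MF_i,\qquad E_k''=\bar p_k^{\,0}+(\hat p_k-\bar p_k).$$

**Step 3: a row's own label produces its signal.** Let $k\in S_i$. By the mean value theorem and the definition of $U$,
$$\bar p_k-\bar p_k^{\,0}=\frac Mm\sum_o\sum_{j:\,U_{kj}\ne0}\alpha_j^{io}\phi_j^o\cos\zeta_{kj}^o,\qquad|\zeta_{kj}^o|\le|g_j^o|+K\beta.$$
Using $1-\cos\zeta\le|\zeta|$ and Cauchy–Schwarz, we obtain for every $\omega$
$$|E_k'|\le MK^2\sum_o\big(\sqrt{\rho_k}+\|g^o\|+K\beta\big).$$
On the event (7), it follows that
$$\sup_\omega\|E'\|\le K^CM\sqrt{\kappa\beta}=K^C\mu\sqrt\beta,$$
with an exponent independent of the parameters being chosen. Fix $\beta$ so that this is at most $\delta\mu/3$.

**Step 4: the remaining terms are small on $S$.** Fix $\omega$. The variable $\bar p_k^{\,0}$ is independent of $\xi_k$. It equals $\bar p_k$ when $\xi_k=0$, which has probability at least $1/2$. Hence
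$$\mathbb E\big[1_{k\in S}(\bar p_k^{\,0})^2\big]=r\kappa\,\mathbb E(\bar p_k^{\,0})^2\le2r\kappa\,\mathbb E\,\bar p_k^2.$$
The operator norm bound gives $\|\bar p\|\le K+2\pi rBK\le2K^2$. Also,
$$\operatorname{Var}(\hat p_k\mid\xi)\le\sum_{j,o}W_{kj}^2(\phi_j^o)^2.$$
The right side is deterministic. Its average over $k$ is at most $rB^2K^2$, because the columns of $W$ have Euclidean norm at most $B$. Together these bounds give
$$\mathbb E\|E''(\omega)\|^2\le16K^5\kappa+2K^6\kappa.\tag{9}$$

On the event (7), the Lipschitz constant of $E$ is at most
$$K+rBK+MK^3\sqrt{|S|/m}\le12K^4.$$
Take a net of $\Omega$ at scale $\delta\mu/(36K^4)$. Its size is polynomial and does not depend on $\kappa$. By (9), for small enough $\kappa$ we have $\|E''\|\le\delta\mu/3$ at all net points with probability at least $0.99$. Step 3 and the Lipschitz bound now give (8).

**Step 5: conclusions 2 and 3.** We have
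$$\mathbb E\,\Gamma\|1_Sv^*\|^2=r\|v^*\|^2/M\le K^3\sqrt\kappa/\mu.$$
For small enough $\kappa$, conclusion 2 thus holds with probability at least $0.99$.

By homogeneity,
$$\frac\Gamma m\sum_{k\in S_i}u_k^i\sigma(\hat p_k)=\frac1{\kappa m}\sum_{k\in S_i}u_k^i\,\sigma(F_i+E_k/M).$$
By (7), (8) and Cauchy–Schwarz, deleting $E_k/M$ changes the right side by at most
$$\frac{10K^{3/2}\sqrt\kappa\cdot\delta\mu}{\kappa M}=10K^{3/2}\delta.$$
This is at most $1/(2K)$ for $\delta=1/(20K^3)$.

The vector $\frac1{\kappa m}\sum_{k\in S_i}u_k^i$ has mean $\bar u^i$ and mean squared deviation at most $K^2/(\kappa m)$. Also $|F_i|\le K^3$. For polynomially large $m$, Chebyshev's inequality bounds the remaining error by $1/(2K)$ for all $i$ and $\omega$, with probability at least $0.99$.

The failure probabilities sum to less than one, so a suitable choice exists. ∎

### Proof of Proposition 4.4

Relabel the networks so that the given pair is $\{1,2\}$. Write $w_{l,j}=1+\sum_a|p_{l,j}^a|$. Equation (1) and condition (A1) give two facts.

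- **Regularity.** The maps $p_l^a$ and $w_l$ depend only on the factors in layers below $l$. If those factors and their reciprocals are polynomial, these maps are $K^C$-regular.
- **Stability.** Suppose layers $l,\dots,L$ are unscaled, and rescale a set $J$ in layer $l$ by factors in $[1/\Lambda,\Lambda]$. Each $h_l^b$ changes by at most $2\Lambda^2\|1_Jw_l\|$ in norm. Each later layer multiplies this bound by at most $B$. The output therefore changes by at most
$$2B^L\Lambda^2\|1_Jw_l\|.\tag{10}$$

Let $a_l=1$ for even $l$ and $a_l=2$ for odd $l$. Put $\chi_l=\prod_{k=2}^lt_{a_k}$, with $\chi_1=1$. The monomial $t_1t_2^2\chi_{L-1}$ divides $(t_1t_2)^L$. Apply Lemma 4.2, with a larger polynomial in place of $K$, to the quotient times $Q$. We obtain signals $F_i$ and vectors $y_i$ with
$$\Big|t_1t_2\chi_{L-1}\sum_iy_i\sigma(F_i)-(t_1t_2)^LQ\Big|\le\frac1{2K}.\tag{11}$$
Fix a polynomially small $\delta\le1/K$, whose size is specified at the end.

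**Intermediate layers.** We show by induction on $l=1,\dots,L-1$ that the layers below $l$ can be rescaled by polynomial factors so that:

- the output changes by at most $(l-1)\delta$;
- there are signals $F_i^l$ of polynomial cost from layer $l$ to channel $a_{l+1}$ with
$$|\sigma(F_i^l)-\chi_l\sigma(F_i)|\le2(l-1)\delta.\tag{12}$$

For $l=1$, take $F_i^1=F_i$. Suppose the claim holds for some $l<L-1$, and let $a=a_{l+1}$. Apply Lemma 4.3 with
$$W=W_{l+1}^a,\qquad p=p_{l+1}^a,\qquad w=w_l,\qquad u_k^i=1,\qquad v^*=0,$$
where $p$ is computed with layer $l$ unscaled. Use the functions $F_i^l$ and the effects of all options occurring in them, padding either list with zeros.

Give neuron $j$ of layer $l$ the option $o(j)$, leaving it unscaled if $o(j)=0$. The new value of $p_{l+1}^a$ is exactly $\hat p$. Take the parameter of Lemma 4.3 to be a sufficiently large polynomial. Then (10) is at most $\delta$, we have $|J|/m\le\|1_Jw_l\|^2\le\delta$, and
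$$\big|\Gamma\langle1_{S_i},\sigma(p_{l+1}^a)\rangle-\sigma(F_i^l)\big|\le\delta.$$

In layer $l+1$, consider the option with $\lambda^a=\Lambda$ and all other factors 1. Its effect $\phi$ on channel $a_{l+2}$ satisfies
$$\|\phi/\Lambda-t_a\sigma(p_{l+1}^a)\|\le2\|w_{l+1}\|/\Lambda.$$
For a large polynomial $\Lambda$, the signal $F_i^{l+1}=(\Gamma/\Lambda)\langle1_{S_i},\phi\rangle$ is within $2\delta$ of $t_a\sigma(F_i^l)$. The latter is nonnegative, so applying $\sigma$ preserves this bound. This proves (12) for $l+1$.

**The last two hidden layers.** Let $a=a_L$, and let $b$ be the other element of $\{1,2\}$. The compact convex set
$$\Big\{\frac1m\sum_kc_kv_k^b:\ 0\le c_k\le1\Big\}$$
has support function $u\mapsto\frac1m\sum_k\sigma(u\cdot v_k^b)$. By (A3), it contains the ball of radius $1/B$. We can therefore write
$$y_i=\frac1m\sum_kc_k^iv_k^b,\qquad0\le c_k^i\le A:=1+B\max_i|y_i|.$$

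Rescale layer $L-1$ by applying Lemma 4.3 as above, now with
$$u_k^i=c_k^iv_k^b,\qquad v_k^*=1+\sum_{a'}|v_k^{a'}|.$$
As before, this changes the output by at most $\delta$ and affects at most $\delta m$ neurons.

For $k\in S_i$, set $\lambda_{L,k}^a=\sqrt{1+\Gamma c_k^i}$ and $\lambda_{L,k}^b=1/\lambda_{L,k}^a$. Leave all other factors in layer $L$ equal to 1. Then $\lambda^a_{L,k}/\lambda^b_{L,k}=1+\Gamma c_k^i$, and every other ratio is at most $\sqrt{2A\Gamma}$.

By (1), $h_{L,k}^b$ changes by $t_a\Gamma c_k^i\sigma(p_{L,k}^a)$, up to an error of at most $2\sqrt{2A\Gamma}\,w_{L,k}$. The change in every other channel is at most this error. Hence the output changes by
$$t_1t_2\sum_i\frac\Gamma m\sum_{k\in S_i}c_k^iv_k^b\,\sigma(p_{L,k}^a),\tag{13}$$
up to an error of at most $2\sqrt{2A\Gamma}\,\|1_Sv^*\|\,\|w_L\|$.

The norm $\|w_L\|$ has a polynomial bound determined by the earlier layers and the list of options for layer $L-1$. This bound is fixed before the last application of Lemma 4.3. With a large enough parameter in that application, conclusion 2 makes the error at most $\delta$ and gives $|S|\le\delta m$. Conclusion 3 puts the $i$th term of the sum in (13) within $\delta$ of $y_i\sigma(F_i^{L-1})$.

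By (12), the total change in the output is within
$$3L\delta\Big(1+\sum_i(1+|y_i|)\Big)$$
of $t_1t_2\chi_{L-1}\sum_iy_i\sigma(F_i)$. The vectors $y_i$ were fixed before $\delta$, so we can make this at most $1/(2K)$. Together with (11), this proves the proposition. ∎

### Proof of Theorem 4.1

The function $E(t,x)=H(t,x)-f_{\sum_at_a\theta^a}(x)$ is $K_0$-regular with $K_0=B^C$, and it vanishes at the vertices of $\Delta$. Define
$$\Theta(t)=\sum_{a<b}(t_at_b)^L,\qquad\delta=\Big(\frac{\varepsilon}{4n^2K_0}\Big)^L,\qquad Q=\frac E{\max(\Theta,\delta)}.$$
If $t_a$ is the largest coordinate of $t$, then $\Theta(t)\ge((1-t_a)/n^2)^L$. Thus $\Theta<\delta$ implies $|t-\mathbf e_a|\le\varepsilon/(2K_0)$, and so $|E|\le\varepsilon/2$. It follows that $|E-\Theta Q|\le\varepsilon/2$ everywhere. The function $Q$ is $(B/\varepsilon)^C$-regular.

Apply Proposition 4.4 to $Q$ for each pair $a<b$ in turn, with $K\ge n^2/\varepsilon$. Each application starts from the networks produced by the preceding one. This is permitted because a rescaling with factors in $[1/\Lambda,\Lambda]$ turns $(B,\eta)$-nondegenerate networks into $(B\Lambda^2,\eta)$-nondegenerate networks, directly from (A1)–(A5).

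There are $\binom n2$ applications, so all factors and all requirements on $m$ and $1/\eta$ remain at most $(BNq/\varepsilon)^C$. The total change in the output is within $\varepsilon/2$ of $\Theta Q$, and hence within $\varepsilon$ of $E$. At most $\varepsilon m$ neurons per layer are affected.

Finally, replace each $g^a$ by $(g^1)^{-1}g^a$. The action is linear and preserves functions, so the functions of all the averages are unchanged. ∎

## Appendix B. Proofs in Section 5

### Proof of Corollary 5.1

By (A1), the map $H(t,x)=\sum_at_af_{\theta^a}(x)$ is $B^C$-Lipschitz. Theorem 4.1, with $B^C$ in place of $B$, gives (2). The loss bound follows from the Lipschitz property and convexity of $\ell$. ∎

### Proof of Proposition 5.2

**(A1).** Standard Gaussian norm bounds show that, outside an event of probability exponentially small in $m$, the initial weights satisfy
$$\|W_1\|_{\rm op}\le3\sqrt m,\qquad\|W_l\|_{\rm op}\le3\ \ (l\ge2),\qquad\|\mathbf b_1\|\le2,\qquad\frac1m\sum_j|v_j|^2\le4q.\tag{14}$$
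Training increases each quantity in (A1) by at most $R$.

**(A2).** Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $m^2$ entries of a hidden matrix. With probability at least $1-2e^{-2m^{4/3}}$, for every $s$ the initial fraction of entries with $\sqrt m\,|W_{kj}|<s$ is at most $s+m^{-1/3}$.

By the Frobenius bound, at most a fraction $R^2m^{-1/3}$ of the entries of $\sqrt m\,W$ move by more than $m^{-1/3}$. After training, the fraction in (A2) is therefore at most $s+(R^2+2)m^{-1/3}$.

**(A3)–(A5).** Let $w_j^a$ be row $j$ of $W_1^a$. For unit vectors $u$ and points $x$ in the ball, consider the following events at initialization:

1. $u\cdot v_j^a\ge R+1$;
2. $u\cdot w_j^a\ge R+1$ and $z_j^a(x)\ge2R$;
3. $z_j^a(x)$ and $-z_j^b(x)$ both lie in $[2R+1,2R+2]$.

Each has probability at least some $p(R)>0$, uniformly in $u$, $x$ and $d$. For the second, require $u\cdot w_j^a\ge R+1$ and $|w_j^a\cdot x|\le T$ for a large $T=T(R)$, and then require the independent bias to exceed $2R+T$. For the third, the two variables are independent centered Gaussians with variance in $[1,2]$.

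Each event is an intersection of at most four half-spaces in dimension $O(d+q)$, so these events have VC dimension $O(d+q)$. Take $B$ large and $m\ge Bd$. By the Vapnik–Chervonenkis inequality, outside an event of exponentially small probability, every one of these events holds for at least $p(R)m/2$ indices $j$.

Training moves $u\cdot v_j^a$ and $u\cdot w_j^a$ by at most $R$, and $z_j^a(x)$ by at most $2R$. The first and third events thus give (A3) and (A5).

For (A4), let $x\ne x'$ and suppose $c\le1$. Use the second event at $x'$ with $u=(x-x')/|x-x'|$. After training, these neurons satisfy $z_j^a(x')\ge0$ and $z_j^a(x)-z_j^a(x')\ge|x-x'|$. Hence
$$\sigma(z_j^a(x))-c\,\sigma(z_j^a(x'))\ge|x-x'|.$$
If $c\ge1$, exchange $x$ and $x'$ in the choice of neurons. The same expression is then at most $-|x-x'|$. ∎

### Proof of Theorem 5.3

Work on the event of Proposition 5.2. Corollary 5.1 applies whenever $\varepsilon\le1$ and $(BNq/\varepsilon)^C\le m^{1/3}/B$. Take
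$$\varepsilon=B^{1+1/C}Nq\,m^{-1/(3C)}.$$
If this exceeds 1, use no rescaling. By (A1), the error is then bounded by a constant, which we absorb into $A$. ∎

### Proof of Proposition 5.4

Assume (14) and let $\rho=200$. Add $\rho$ to every hidden bias and readout weight of the first network, and subtract $\rho$ from those of the second. Call the resulting values $z_j,v_j$ and $z_j',v_j'$. Choose output biases $\beta,\beta'$ so that both networks output 0 at $x=0$. Cauchy–Schwarz gives
$$\frac1m\sum_j|v_jz_j-\rho^2|\le8\rho,\quad\frac1m\sum_j|v_j'z_j'-\rho^2|\le8\rho,\quad|\beta+\rho^2|\le8\rho,\quad|\beta'|\le8\rho.$$
Both networks are $R$-trained with $R=2\rho^2$.

Applying one symmetry to both networks does not change the functions on their segment. It therefore suffices to transform the second network. Permutations preserve the four bounds, so consider arbitrary rescaling factors $\lambda_j$.

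Let $f_t$ be the output at 0 when the second network has weight $t$, and put $s=t/(1-t)$. Then
$$\Phi(s):=\frac{f_t}{t(1-t)}=\frac1m\sum_j\Big(\frac{v_j}s+\frac{v_j'}{\lambda_j}\Big)\sigma(z_j+s\lambda_jz_j')+\beta\Big(1+\frac1s\Big)+\beta'(1+s).$$
The $j$th summand is continuous. Its derivative is $v_j'z_j'-v_jz_j/s^2$ where the neuron is active, and zero where it is inactive. Neither value involves $\lambda_j$. For almost every $s\in[1,2]$,
$$\Phi'(s)\ge-16\rho+\frac{\rho^2-8\rho}4-8\rho=4800.$$
Thus $|\Phi(1)|$ or $|\Phi(2)|$ is at least 2400. It follows that $|f_t|\ge1$ at $t=1/2$ or at $t=2/3$. ∎

### Proof of Proposition 5.5

Assume (14). In the first network, add $\rho$ to every entry of $\mathbf b_1$ and every $v_j$, and add $\rho/m$ to every entry of $W_2,\dots,W_L$. Keep the second network at its initialization.

At $x=0$, induction gives $\|h_l-\rho^l\mathbf 1\|=O_L(\rho^{l-1})$ in the first network. Its output is therefore $\rho^{L+1}+O_L(\rho^L)$, while the second network outputs $O_L(1)$. Choose the output biases to make both outputs zero.

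After any permutations, the midpoint's first bias vector, hidden matrices and readout vector each have norm at most $(\rho+6)/2$, in the norms of (A1). Its other hidden biases vanish. Its output is thus at most
$$\Big(\frac{\rho+6}2\Big)^{L+1}-\frac{\rho^{L+1}}2+O_L(\rho^L).$$
This is below $-1$ for a large enough $\rho=\rho(L)$. Both networks are $R$-trained for some $R$ depending only on $L$. ∎
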